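\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Lower Bounds for the Model Averaging Oracle in Partially Linear Functional Score Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mallows-type averaging of kernel estimators in partially linear functional score models is known to match the smallest in-sample loss among convex combinations of the candidates. We give two constructions in which this oracle is beaten, in its own loss, by deleting the diagonal of the smoother matrices.

In the first, the curves are Gaussian and an additive cosine signal is spread over $q$ scores, with $q\gtrsim\sqrt{\log n}$ and $q\log q=o(\log n)$. For polylogarithmic candidate lists that contain a fine bandwidth grid and obey restrictions on dimensions and bandwidths, we find the exact asymptotics of the oracle loss and of the best prediction risk. For the Epanechnikov kernel and $q\sim c\sqrt{\log n}$, their limiting ratio exceeds one if and only if $c>\{2/\log(5/4)\}^{1/2}\approx2.99$. It equals $e^{20/3}/256\approx3.07$ when $q\gg\sqrt{\log n}$. All in-sample optimal weights lose exactly this factor in prediction, and deleting the diagonal gains it in sample.

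In the second, the scores are uncorrelated but dependent. The oracle loss is at least of order $n$ for every polylogarithmic list on polylogarithmically many leading scores with bandwidths at least $n^{-1/5}$, while one smoother with deleted diagonal has polylogarithmic loss. Both constructions depend on $n$, and use estimated scores, fully observed curves and normal errors.
\end{abstract}

\section{Introduction}

A common way to model a nonlinear effect of a functional predictor is to pass to its functional principal component (FPC) scores \cite{mulleryao,wong}. The partially linear functional score (PLFS) model combines an unknown function of the transformed scores with a linear effect of scalar covariates. Since it is rarely clear which scores to keep, Liu, Zhang and Zhang \cite{liu21} fit several candidates by Speckman's kernel method \cite{speckman} and average them with Mallows-type weights; the journal version is \cite{liu26}. They prove asymptotic optimality: the in-sample squared loss at the chosen weights is equivalent to that of the oracle, the best convex combination. Their growth condition lets the number of scores be a power of $n$, and their applications assess the weights by prediction on new curves.

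This notion of optimality comes from \cite{li,hansen,wan} and was brought to partially linear models in \cite{zhangwang}. Later work such as \cite{peng} weakens the conditions under which an oracle is matched. We ask instead how good the oracle is. Can the conclusion be strengthened to optimality for prediction? Can the same scores, kernel and bandwidths give a smaller in-sample loss?

In the classical theory of kernel regression in fixed dimension, in-sample loss and prediction risk are equivalent \cite{marron}, as are the usual penalized and cross-validation criteria \cite{hhm}. For least squares, the two risks separate when the dimension is proportional to $n$ \cite{rosset,chen}. We show that for the kernel candidates of \cite{liu21} they can separate with about $3\sqrt{\log n}$ scores. In a Gaussian example we compute both oracles, with lower bounds that hold for all weights and for lists that need not be nested. Their ratio is an explicit function of the R\'enyi entropies of the kernel. In a second example, with dependent scores, the oracle is inconsistent and deleting the diagonal improves on it by a factor of $n$, up to logarithms.

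The closest earlier work concerns single kernel estimators whose dimension is proportional to $\log n$. Biroli and M\'ezard \cite{biroli} describe three bandwidth regimes for density estimation, building on the theory of sums of random exponentials \cite{benarous}. Zavatone-Veth and Pehlevan \cite{zavatone} treat Nadaraya--Watson regression as a random energy model and observe a phase in which a training point dominates its own fit. The role of entropy in self-normalized averages is known from importance sampling \cite{chatterjee}. El Karoui and Wu \cite{elkaroui} proposed deleting the diagonal of an affinity matrix to resist high-dimensional noise, and our second example uses that mechanism. What we add are lower bounds for the averaging oracle, the threshold on the much smaller scale $\sqrt{\log n}$, and the exact cost of in-sample optimal weights, all with estimated scores.

Section 2 gives the estimators and the results for Gaussian curves. Section 3 treats dependent scores, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

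\section{Methodology}

\subsection{Model and estimator}

We observe iid triples $(Y_i,Z_i,X_i)$, $1\le i\le n$, and use the index $0$ for an independent new triple. The model is
\begin{gather*}
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=Z_i^T\theta+f(\xi_i),\\
X_i=\sum_{l\ge1}\lambda_l^{1/2}U_{il}\psi_l,\qquad \xi_{il}=\Phi(U_{il}).
\end{gather*}
Here the $\psi_l$ are orthonormal, $\lambda_l=l^{-\alpha}$ with $\alpha>1$, the $U_{il}$ are standardized and uncorrelated, and $\Phi$ is the standard normal distribution function. The errors are $N(0,\sigma^2)$ with fixed $\sigma>0$, independent of the predictors. The curves are fully observed. With $\bar X$ and $(\wh\lambda_l,\wh\psi_l)$ the sample mean and the eigenpairs of the sample covariance $\wh{\mathcal C}$, the estimated scores are
\[
\wh\xi_{il}=\Phi\big(\wh\lambda_l^{-1/2}\langle X_i-\bar X,\wh\psi_l\rangle\big),\qquad 0\le i\le n.
\]

Fix $r\ge1$, put $\kappa(u)=(1-u^2)_+^r$, and let the kernel be $k=\kappa/\int\kappa$. The case $r=1$ is the Epanechnikov kernel used in the simulations of \cite{liu21}. Candidate $m\in\{1,\dots,M\}$ uses all scalar covariates, a set $S_m$ of $q_m\ge1$ scores and a bandwidth $h_m$. With the convention $0/0=0$, define for $0\le i\le n$ and $1\le j\le n$
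\[
\wh W_{m,ij}=\prod_{l\in S_m}\kappa\Big(\frac{\wh\xi_{il}-\wh\xi_{jl}}{h_m}\Big),\qquad
\wh K_{m,ij}=\frac{\wh W_{m,ij}}{\sum_{j'=1}^n\wh W_{m,ij'}}.
\]
Let $\wh K_m$ be the matrix formed by rows $1,\dots,n$. Speckman's estimator $\wh\theta_m$ minimizes $\|(I-\wh K_m)(Y-Z\theta)\|$ over $\theta$, and
\begin{equation}\label{fit}
\wh\mu_{m,i}=Z_i^T\wh\theta_m+\sum_{j=1}^n\wh K_{m,ij}(Y_j-Z_j^T\wh\theta_m).
\end{equation}
The vector of fitted values is written $\wh P_mY$. The \emph{deleted-diagonal} fit $\wh\mu^-_{m,i}$ is given by \eqref{fit}, with the same $\wh\theta_m$, after setting $\wh W_{m,ii}=0$ and renormalizing the row.

\subsection{Weight choice criteria}

Throughout, $\omega$ ranges over the unit simplex of $\mathbb R^M$. We write $\wh\mu(\omega)=\sum_m\omega_m\wh\mu_m$, and similarly for other quantities. We compare
\begin{gather*}
\wh L_n(\omega)=\|\wh\mu(\omega)-\mu\|^2,\qquad
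L_n^-(\omega)=\|\wh\mu^-(\omega)-\mu\|^2,\\
Q_n(\omega)=n\,\E\big[\{\wh\mu_0(\omega)-\mu_0\}^2\mid\text{data}\big],
\end{gather*}
where $\wh\mu_0(\omega)$ is the prediction for the new observation. The theorems of \cite{liu21} are stated for $L_n(\omega)$, the version of $\wh L_n(\omega)$ computed from the true scores, and we cover that loss too.

The Mallows weights of \cite{liu21} with known variance, and a variant of the jackknife weights of \cite{hansenracine}, are
\[
\tilde\omega=\arg\min_\omega\big\{\|Y-\wh\mu(\omega)\|^2+2\sigma^2\,\mathrm{tr}\,\wh P(\omega)\big\},\qquad
\omega^-=\arg\min_\omega\|Y-\wh\mu^-(\omega)\|^2 .
\]
We denote the two criteria by $\wh C_n(\omega)$ and $C_n^-(\omega)$.

\subsection{Limits of asymptotic optimality}

We use the following conditions, in which $C_0,c_0>0$ are arbitrary constants.

\medskip
(A1). The list is nonrandom, $M\le(\log n)^{C_0}$, every index in every $S_m$ is at most $(\log n)^{C_0}$, and every $h_m\ge n^{-1/5}$.

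(A2). The $U_{il}$ are independent $N(0,1)$. The vector $Z_i$ is independent of $X_i$ and has a fixed nondegenerate centered normal law.

(A3). $f(\xi)=(2/q)^{1/2}\sum_{l=1}^q\cos(\pi\xi_l)$, where $q^{-2}\log n\to s\in[0,\infty)$ and $q\log q=o(\log n)$.

(A4). $\max_mq_m=o(\log n)$, and $h_m\ge c_0n^{-1/q_m}$ for all $m$.

(A5). The list contains the candidates with score set $\{1,\dots,q\}$ and bandwidth $n^{-1/q}e^{j/q}$, for all integers $-q\le j\le q^2$.
\medskip

The curves satisfy the eigenvalue and moment conditions (C1) and (C2) of \cite{liu21}, and the number of scores is far below the bound $n^{1/(2+2\alpha)}$ used there. Condition (A3) describes a smooth signal of unit variance. Condition (A4) keeps $\wh\theta_m$ stable. Condition (A5) is needed only to attain the lower bounds. We do not impose the conditions of \cite{liu21} on the smoother matrices, so we prove in-sample optimality afresh.

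The R\'enyi entropies of the kernel are $H_p=(1-p)^{-1}\log\int k^p$, with limits $H_1=-\int k\log k$ and $H_\infty=-\log k(0)$. Put $b=\frac{\pi^2}{2}\int u^2k(u)\,du$ and
\[
\chi_0=\sup_{1<p\le2}\Big\{H_p-\frac{4s}{p-1}\Big\},\qquad
\chi_1=\min\{\chi_0,\ H_\infty-2s\},\qquad
\Gamma(s)=e^{4(\chi_0-\chi_1)} .
\]

\begin{theorem}\label{th1}
Under (A1)--(A4),
\begin{align*}
\inf_\omega L_n(\omega),\ \inf_\omega\wh L_n(\omega)&\ \ge\ \{1+o_p(1)\}\,b^2e^{-4\chi_1}n^{1-4/q},\\
\inf_\omega Q_n(\omega),\ \inf_\omega L_n^-(\omega)&\ \ge\ \{1+o_p(1)\}\,b^2e^{-4\chi_0}n^{1-4/q}.
\end{align*}
If (A5) also holds, all four bounds are equalities.
\end{theorem}

The next theorem gives the consequences for weights chosen from the data.

\begin{theorem}\label{th2}
Under (A1)--(A5) the following statements hold, with convergence in probability. They remain true with $L_n$ in place of $\wh L_n$.
\begin{enumerate}
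\item[(i)] $\wh L_n(\tilde\omega)/\inf_\omega\wh L_n(\omega)\to1$.
\item[(ii)] Any random weights $\wh\omega$ with $\wh L_n(\wh\omega)/\inf_\omega\wh L_n(\omega)\to1$ satisfy
\[
\frac{Q_n(\wh\omega)}{\inf_\omega Q_n(\omega)}\to\Gamma(s).
\]
If the first ratio is only $O_p(1)$, the second is at least $\Gamma(s)-o_p(1)$.
\item[(iii)] The weights $\omega^-$ satisfy
\[
\frac{\inf_\omega\wh L_n(\omega)}{L_n^-(\omega^-)}\to\Gamma(s),\qquad
\frac{Q_n(\omega^-)}{\inf_\omega Q_n(\omega)}\to1 .
\]
\item[(iv)] $\Gamma(s)>1$ if and only if $s<(H_2-H_\infty)/2$, and $\Gamma(0)=e^{4(H_1-H_\infty)}$. For the Epanechnikov kernel the threshold is $\frac12\log\frac54$ and $\Gamma(0)=e^{20/3}/256$.
\end{enumerate}
\end{theorem}

In this example, therefore, in-sample optimality extends to prediction exactly when $s\ge(H_2-H_\infty)/2$. With more scores, weights that are optimal for prediction cannot keep their in-sample loss within any constant multiple of the oracle. The oracle itself is then beaten by a feasible estimator.

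A heuristic calculation explains the threshold. A diagonal entry of the smoother is about $k(0)^q/(nh^q)$, and the squared off-diagonal entries of a row sum to about $v=(\int k^2)^q/(nh^q)$. For the Epanechnikov kernel the squared diagonal entry is thus $(25/16)^qv^2$. Near the best bandwidth $v$ is roughly $n^{-4/q}$. The diagonal is then the main source of variance once $q\log(25/16)>4q^{-1}\log n$, and it plays no part in predicting a new response.

\section{An example with dependent scores}

Conditions (C1) and (C2) of \cite{liu21} allow the scores to be dependent. The gap can then be much larger.

Let $D$ be the power of two in $[(\log n)^{11},2(\log n)^{11})$. In this section put $q=D-1$ and $\gamma=(\log n)^{-2}$. Let $c_1,\dots,c_D\in\{\pm1\}^q$ be the rows of the Sylvester--Hadamard matrix of order $D$ with its constant column removed. Draw a label $G$ uniformly from $\{1,\dots,D\}$. Given $G$, let the $U_l$ be independent signs, with mean $\gamma c_{Gl}$ for $l\le q$ and mean zero for $l>q$.

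The columns of the matrix are balanced and orthogonal, so the $U_l$ are standardized and uncorrelated. As they are bounded, (C1) and (C2) hold. There are no scalar covariates, and
\[
f(\xi)=c_{\wh G,1},\qquad \wh G=\arg\max_g\sum_{l\le q}c_{gl}U_l ,
\]
with ties broken by the smallest index.

\begin{theorem}\label{th3}
In this model, every list satisfying (A1) has
\[
\inf_\omega L_n(\omega),\ \inf_\omega\wh L_n(\omega)\ \ge\ n\Big\{\frac{\sigma^2}{1+\sigma^2}-o_p(1)\Big\}.
\]
For the single candidate with scores $\{1,\dots,q\}$ and bandwidth $q^{1/4}$, both $L_n^-$ and $Q_n$ are $O_p\{(\log n)^C\}$ for some constant $C$.
\end{theorem}

The lower bound is the asymptotic loss of the estimator $Y/(1+\sigma^2)$, which ignores the curves. It applies even to lists that contain the candidate of the second statement.

\section{Conclusion and discussion}

The optimality property of \cite{liu21} cannot in general be strengthened to prediction over a polynomial range of score dimensions. In our Gaussian example the extension fails beyond an explicit multiple of $\sqrt{\log n}$, and its cost is known exactly. With dependent scores the oracle can be inconsistent. In both examples the improvement uses the same kernel and scores and only removes the diagonal.

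The examples depend on $n$, and the constants in Theorems \ref{th1} and \ref{th2} belong to the signal in (A3). The results are lower bounds for these kernel estimators and are not minimax bounds. The limits require $n^{-1/q}\to0$, so they may be approached slowly. We have not treated noisy discrete observations of the curves. The criterion of \cite{liu21} with estimated error variances is covered only through Theorem \ref{th2}(ii), which applies whenever that criterion is in-sample optimal.

\appendix
\section{Appendix}

Write $\ell_n=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the candidate, and $n$ is taken large. We drop the index $m$ when one candidate $(S,h)$ is fixed.

\subsection{Some lemmas}

The signs of the $\wh\psi_l$ do not affect the kernel weights, because $\Phi(-u)=1-\Phi(u)$. We choose them so that $\langle\wh\psi_l,\psi_l\rangle\ge0$. Let $\mathcal C$ be the covariance operator of $X$, and put $\delta=n^{-1/3}$.

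\begin{lemma}\label{scores}
In both models, $\eta=\|\wh{\mathcal C}-\mathcal C\|+\|\bar X\|=O_p(n^{-1/2})$. On an event $\mathcal E$ of probability $1-O(n^{-1/5})$,
\[
\max_{0\le i\le n}\ \max_{l\le\ell_n^{C_0}}|\wh\xi_{il}-\xi_{il}|\le\ell_n^C\eta\le\delta .
\]
In the model of Section 3, $\mathcal E$ does not involve $X_0$.
\end{lemma}

\begin{proof}
Since $\E\|X\|^4$ is bounded, $\E\eta^2=O(1/n)$. Let
\[
\mathcal E=\Big\{\eta\le n^{-2/5},\ \max_{0\le i\le n}\|X_i\|\le\ell_n\Big\}.
\]
Markov's inequality handles the first requirement. The second fails with probability $O(1/n)$ for Gaussian curves and never fails for bounded ones.

By \cite[Lemmas 4.2 and 4.3]{bosq}, $|\wh\lambda_l-\lambda_l|\le\eta$ and $\|\wh\psi_l-\psi_l\|\le2^{3/2}\eta/\min_{l'\ne l}|\lambda_l-\lambda_{l'}|$. The eigenvalues and gaps involved are at least $\ell_n^{-C}$, and $\Phi$ is Lipschitz. Substitution in the definition of $\wh\xi_{il}$ gives the bound.
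\end{proof}

The next lemma determines the variance of a kernel average up to logarithms, including bandwidths at which the usual variance formula fails.

\begin{lemma}\label{weights}
Let $W_1,\dots,W_N$, $n-3\le N\le n$, be iid in $[0,1]$ with positive mean. Put
\[
K_j=\frac{W_j}{\sum_{j'}W_{j'}},\quad v=\E\sum_jK_j^2,\quad A_p=N\E W^p,\quad T=\min_{1\le p\le2}\frac{A_p}{A_1^p}\le1 .
\]
\begin{enumerate}
\item[(a)] If the pairs $(W_j,g_j)$ are iid, $|g_j|\le1$ and $\bar g=\E Wg/\E W$, then $\E(\sum_jK_jg_j-\bar g)^2\le32T$. Also $v\le32T$.
\item[(b)] $(1+A_1)^{-2}\le\E(1+\sum_jW_j)^{-2}\le C(1+A_1)^{-2}$.
\item[(c)] Suppose $W=\prod_{l\in S}\kappa\{(\xi_l-x_l)/h\}$, where $\xi$ is uniform on $[0,1]^S$, $x\in[0,1]^S$ is fixed and $1\le|S|\le\ell_n$. Then either $\PP(\sum_jW_j=0)\ge1/4$ or $T\le C\ell_n^3v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For independent centered variables and $1\le p\le2$, the $p$th absolute moment of the sum is at most twice the sum of the $p$th absolute moments \cite{bahr}. Hence $\E|\sum_jW_jg_j/A_1-\bar g|^p\le8A_p/A_1^p$, and the same holds with $g\equiv1$. For $\wh g=\sum_jK_jg_j$ we have
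\[
\wh g-\bar g=\wh g\Big(1-\sum_jW_j/A_1\Big)+\Big(\sum_jW_jg_j/A_1-\bar g\Big).
\]
As $|\wh g|,|\bar g|\le1$, this gives $\E(\wh g-\bar g)^2\le2^{2-p}\E|\wh g-\bar g|^p\le32A_p/A_1^p$. Taking the $g_j$ to be independent random signs bounds $v$.

(b) The lower bound is Jensen's inequality. The upper bound follows from the Chernoff bound $\PP(\sum_jW_j\le A_1/2)\le e^{-A_1/8}$.

(c) Let $V=-\log W$ and $F(u)=N\PP(V\le u)$. The set $\{(\xi,u):\xi\in[0,1]^S,\ V\le u\}$ is convex. Marginals of log-concave functions are log-concave \cite{prekopa}, so $F$ is log-concave. It is also continuous, zero for $u\le0$ and positive for $u>0$. If $F(\infty):=N\PP(W>0)\le1$, all weights vanish with probability at least $(1-1/N)^N\ge1/4$. Assume from now on that $F(\infty)>1$.

Put $B_p=\max_ue^{-pu}F(u)$. We claim that
\begin{equation}\label{AB}
B_p\le A_p\le C\ell_nB_p,\qquad 1\le p\le2 .
\end{equation}
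The first inequality is Markov's. For the second, tilt the law of $\xi$ by $W^p$. For any interval $I$ with $0\in I\subset[-1,1]$,
\[
\int_I\kappa^p\log(1/\kappa)\le|I|,\qquad \int_I\kappa^p\ge\kappa(1/2)^2|I|/2 .
\]
So the tilted mean of $V$ is at most $C|S|$, and at least half of $A_p$ comes from $\{V\le C\ell_n\}$. Each event $\{u-1<V\le u\}$ contributes at most $e^2B_p$. This proves \eqref{AB}.

Let $u_1$ attain $B_1$, and suppose first that $F(u_1)\le1$. Choose $u_0\ge u_1$ with $F(u_0)=1$. By log-concavity, $e^{-u}F(u)\le e^{-u_0}$ for $u\ge u_0$. Sum over unit intervals up to $u_0+\lceil\ell_n\rceil$, and use $W\le e^{-u_0}/n$ beyond that point. This gives
\[
N\E[W;V>u_0]\le C\ell_ne^{-u_0}.
\]
With probability at least $1/e$, exactly one $j$ has $V_j\le u_0$. Given this event, the sum of the other weights has mean at most $C\ell_ne^{-u_0}$. Jensen's inequality yields $v\ge c\ell_n^{-2}\ge c\ell_n^{-2}T$.

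Suppose next that $F(u_1)>1$, so that $u_*=-\log B_1<u_1$. By Jensen's inequality, $v\ge N\E\{W/(W+A_1)\}^2$. If $u\ge u_*$ and $W\ge e^{-u}$, then \eqref{AB} gives $W/(W+A_1)\ge e^{-u}/(C\ell_nB_1)$. Therefore
\[
v\ge c\ell_n^{-2}\Psi,\qquad \Psi=\sup_{u\ge u_*}F(u)e^{-2(u-u_*)} .
\]
The function $\log F(u)-p(u-u_*)$ is concave in $u>0$ and linear in $p\in[1,2]$. By the minimax theorem,
\[
\min_{1\le p\le2}\log\frac{B_p}{B_1^p}=\sup_{u>0}\big[\log F(u)-\max\{u-u_*,\,2(u-u_*)\}\big]=\log\Psi .
\]
The last equality holds because $\log F(u)-u$ is nondecreasing for $u\le u_*<u_1$. Now \eqref{AB} gives $T\le C\ell_n\Psi\le C\ell_n^3v$.
\end{proof}

We next define deterministic risks. Take a query observation with index $0$ and $N=n-1$ other observations, and let $W_j$ be the kernel weight between the true scores $\xi_0$ and $\xi_j$. Let $\iota=1$ indicate that the diagonal is kept and $\iota=0$ that it is deleted. With $y_j=f(\xi_j)+\varepsilon_j$, put
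\begin{gather*}
K_0^\iota=\frac{\iota}{\iota+\sum_{j'\ge1}W_{j'}},\qquad
K_j^\iota=\frac{W_j}{\iota+\sum_{j'\ge1}W_{j'}}\quad(j\ge1),\\
e^\iota=\sum_{j\ge0}K_j^\iota y_j-f(\xi_0),\qquad
R^\iota(\omega)=\E\Big(\sum_m\omega_me_m^\iota\Big)^2 .
\end{gather*}
Lemma \ref{weights} will be applied conditionally on $\xi_0=x$.

\begin{lemma}\label{transfer}
Under (A1)--(A4) there is $c>0$ such that, uniformly in $\omega$,
\begin{align*}
L_n(\omega),\quad \wh L_n(\omega),\quad \wh C_n(\omega)-\|\varepsilon\|^2&\ =\ nR^1(\omega)+O_p(n^{1-c}),\\
Q_n(\omega),\quad L_n^-(\omega),\quad C_n^-(\omega)-\|\varepsilon\|^2&\ =\ nR^0(\omega)+O_p(n^{1-c}).
\end{align*}
\end{lemma}

\begin{proof}
All these quantities are quadratic in $\omega$, and $M^2=n^{o(1)}$. It is therefore enough to control each coefficient outside an event of polynomially small probability. Replacing $\varepsilon_j$ by $\varepsilon_j1\{|\varepsilon_j|\le\ell_n\}$ leaves the data unchanged with probability tending to one, and changes $R^\iota$ by $o(1/n)$. So we may assume $|y_j|\le2\ell_n$.

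\emph{Step 1: estimated scores.} Fix a row $i\in\{0,\dots,n\}$, with or without its diagonal entry, and write $K_{ij}$ for its true-score version. For $j\ne i$ let $d_{jl}=\xi_{jl}-\xi_{il}$ and
\[
W_j^\pm=\prod_{l\in S}\kappa\{(|d_{jl}|\mp2\delta)_+/h\}.
\]
On $\mathcal E$, the true and the estimated weights both lie in $[W_j^-,W_j^+]$. Comparing each normalized row with the one built from $W^+$ gives
\begin{equation}\label{sandwich}
\sum_j|\wh K_{ij}-K_{ij}|\le\frac{4\sum_{j\ne i}(W_j^+-W_j^-)}{\iota+\sum_{j\ne i}W_j^+},
\end{equation}
where $\iota=0$ for the prediction row.

Put $K_j^+=W_j^+/\sum_{j'\ne i}W_{j'}^+$. Since $|(\log\kappa)'(u)|\le r/(1-|u|)$, we have $1-W_j^-/W_j^+\le C|S|\sqrt{\delta/h}$ whenever $|d_{jl}|\le h-\sqrt{h\delta}$ for all $l\in S$. To handle the other $j$, condition on all true scores except $\xi_{jl}$. Both $K_j^+$ and the density of $|d_{jl}|$ are nonincreasing in $|d_{jl}|$, and $K_j^+$ vanishes beyond $h+2\delta$. Hence
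\[
\E\big[K_j^+;\,|d_{jl}|>h-\sqrt{h\delta}\big]\le3\sqrt{\delta/h}\ \E K_j^+ .
\]
Summing over $j$ and $l$, we obtain
\[
\E\sum_j|\wh K_{ij}-K_{ij}|\le C|S|\sqrt{\delta/h}+2\PP(\mathcal E^c)\le n^{-1/15+o(1)} .
\]

\emph{Step 2: the linear part.} Let $J=I-\wh K$; the argument for true scores is the same. We bound the column sums by a covering argument as in \cite{devroye}. Partition $\mathbb R^S$ into cubes of side $h/2$. If $\wh\xi_i$ lies in a cube containing $n'$ sample points, then $\wh K_{ij}\le\kappa(1/2)^{-|S|}/n'$. A kernel window meets at most $5^{|S|}$ cubes. So all column sums are at most $C^{|S|}$, and $\|J\|\le n^{o(1)}$.

Next partition $[0,1]^S$ into $\lceil4/h\rceil^{|S|}\le n^{1+o(1)}$ equal cubes. The number of true score vectors that share their cube with another has mean $n^{1-o(1)}$. It changes by at most two when one point moves, so its variance is $O(n)$. On $\mathcal E$, each such point has $J_{ii}\ge\kappa(1/2)^{|S|}/2$. Thus $\|J\|_F^2\ge n^{1-o(1)}$ outside an event of polynomially small probability.

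Given the curves and errors, $Z^TJ^TJZ$ has mean $\|J\|_F^2\,\mathrm{Cov}(Z_1)$ and $Z^TJ^TJy$ has mean zero. All their entries have variance at most $n^{1+o(1)}$. Chebyshev's inequality gives $\max_m\|\wh\theta_m-\theta\|=O_p(n^{-1/3})$.

Moreover, $\wh P-\wh K$ is a projection of bounded rank times $J$, so $|\mathrm{tr}\,\wh P-\mathrm{tr}\,\wh K|\le n^{o(1)}$. Finally,
\[
\wh\mu_i-\mu_i=\sum_j\wh K_{ij}y_j-f(\xi_i)+\Big(Z_i-\sum_j\wh K_{ij}Z_j\Big)^T(\wh\theta-\theta),
\]
and likewise for the deleted-diagonal fit, while $\max_j\|Z_j\|=O_p(\ell_n)$. By Steps 1 and 2 we may use the true scores and the true $\theta$, and replace $\mathrm{tr}\,\wh P$ by $\mathrm{tr}\,K$, at a total cost $O_p(n^{1-c})$.

\emph{Step 3: concentration.} We use a covariance argument in the style of \cite{rogers}. For a query $O$ and a set $\mathcal D$ of other observations, let $\Lambda(O;\mathcal D)$ be one of
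\[
e_m^\iota e_{m'}^\iota\qquad\text{and}\qquad \varepsilon_0e_m^\iota-\sigma^2K_{m,0}^\iota .
\]
The first gives the coefficients of the losses. The second gives those of the differences between criteria and losses, and has mean $o(1/n)$. We have $|\Lambda|\le C\ell_n^2$. Deleting observation $j$ from $\mathcal D$ changes $\Lambda$ by at most $C\ell_n^2(K_{m,j}^\iota+K_{m',j}^\iota)$, which has mean $O(\ell_n^2/n)$ by exchangeability.

Let $\Lambda_i$ be the value at the $i$th sample observation, computed from the other $n-1$. Let $\mathcal D$ consist of observations $3,\dots,n$, and put $\bar\Lambda=\E[\Lambda(O_0;\mathcal D)\mid\mathcal D]$. The deletion bound gives
\[
\mathrm{Cov}(\Lambda_1,\Lambda_2)=\mathrm{Var}\,\bar\Lambda+O(\ell_n^4/n).
\]
It also shows that each coefficient of $Q_n/n$ is within $O(\ell_n^2/n)$ of the corresponding $\bar\Lambda$ in $L^1$. By the Efron--Stein inequality, it remains to prove for each candidate that
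\begin{equation}\label{collision}
\sum_j\E\bar K_j^2\le n^{-c},\qquad \bar K_j=\E[K_j^\iota\mid\mathcal D].
\end{equation}
If $(2h)^{|S|}\le n^{-1/2}$, then $\bar K_j\le n^{-1/2}$ and $\sum_j\bar K_j\le1$, which suffices. Otherwise $A_1\ge(n-2)\{c\min(h,1)\}^{|S|}\ge n^{1/2-o(1)}$ at every $x$. Since $T\le1/A_1$ and $K_j^1\le K_j^0$, Jensen's inequality and Lemma \ref{weights}(a) give \eqref{collision}.
\end{proof}

The last lemma shows that the biases of different candidates cannot cancel along $f$. Let $\phi(x)=\sqrt2\cos(\pi x)$ and $d_{jl}=\xi_{jl}-\xi_{0l}$. Define
\begin{gather*}
\Xi_l^\iota=1-\sum_{j\ge0}K_j^\iota\cos(\pi d_{jl}),\qquad
\beta^\iota=\frac1q\sum_{l\le q}\E[\phi(\xi_{0l})^2\,\Xi_l^\iota],\\
v^\iota=\E\sum_{j\ge0}(K_j^\iota)^2,\qquad
\rho(\omega)^2=\E\Big(\sum_m\omega_mK_{m,0}^1\Big)^2 .
\end{gather*}
Since $\Xi_l^0\ge0$ and $\Xi_l^1=(1-K_0^1)\Xi_l^0$, we have $\beta^0\ge\beta^1\ge0$.

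\begin{lemma}\label{bias}
Under (A2) and (A3), for every list and every $\omega$,
\begin{gather}
R^\iota(\omega)\ge\Big(\sum_m\omega_m\beta_m^\iota\Big)^2+\sigma^2\max\Big\{\sum_m\omega_m^2v_m^\iota,\ \iota\,\rho(\omega)^2\Big\},\label{low}\\
\big|R^1(\omega)^{1/2}-R^0(\omega)^{1/2}\big|\le C\rho(\omega).\label{diff}
\end{gather}
\end{lemma}

\begin{proof}
The noiseless part of $e^\iota$ is $q^{-1/2}\sum_{l\le q}\Delta_l$, where $\Delta_l=\sum_{j\ge0}K_j^\iota\phi(\xi_{jl})-\phi(\xi_{0l})$. Reflect coordinate $l$ of all points about $1/2$. This preserves their joint law and the weights of every candidate. It changes the signs of $\Delta_l$ and $\phi(\xi_{0l})$, and leaves the corresponding terms of the other coordinates unchanged. Consequently
\[
\E[f(\xi_0)e^\iota]=q^{-1}\sum_{l\le q}\E[\phi(\xi_{0l})\Delta_l].
\]

For $x=\xi_{0l}$ we have $\phi(x)\phi(x+d)=\phi(x)^2\cos(\pi d)-\sin(2\pi x)\sin(\pi d)$. Condition on $\xi_0$ and all absolute displacements, which fixes the weights. The sign of $d_{jl}$ is symmetric if both points $x\pm|d_{jl}|$ lie in $[0,1]$. Otherwise it is the sign of $1/2-x$, which is the sign of $\sin(2\pi x)$. In both cases $\sin(2\pi x)\sin(\pi d_{jl})$ has nonnegative conditional mean. Hence $-\E[f(\xi_0)e^\iota]\ge\beta^\iota$.

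As $\E f^2=1$, the Cauchy--Schwarz inequality bounds the noiseless part of $R^\iota$ below by the first term of \eqref{low}. The noise contributes $\sigma^2\E\sum_{j\ge0}(\sum_m\omega_mK_{m,j}^\iota)^2$. All weights are nonnegative, so \eqref{low} follows.

The reflections also show that $\E[\Delta_l\Delta_{l'}\mid\text{all weights}]=0$ for $l\ne l'$. Since $\Delta_l^2\le8$,
\[
\E[(\varepsilon_0-e_m^0)^2\mid\text{all weights}]\le8+2\sigma^2 .
\]
Now $e_m^1-e_m^0=K_{m,0}^1(\varepsilon_0-e_m^0)$, and the conditional Minkowski inequality gives \eqref{diff}.
\end{proof}

\subsection{Proof of Theorem 1}

Put $t=n^{-1/q}$ and $r_\iota=b^2e^{-4\chi_\iota}t^4$. By (A3),
\[
t=n^{-o(1)},\qquad t=e^{-q\{s+o(1)\}},\qquad \log\ell_n=o(q),\qquad t\ell_n^C\to0\ \text{ for every }C.
\]
By Lemma \ref{transfer}, it suffices to prove $\inf_\omega R^\iota(\omega)\ge\{1+o(1)\}r_\iota$, with equality under (A5).

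\emph{Lower bound.} Fix $\iota$, and call a candidate \emph{regular} if $v^\iota\le M\ell_nt^4$. We first show that, uniformly over regular candidates,
\begin{equation}\label{reg}
\beta^\iota\ge\{1-o(1)\}r_\iota^{1/2}.
\end{equation}
Let $\epsilon=M\ell_n^2t^4$, and let $\mathcal X$ be the set of $x$ with $\E[\sum_{j\ge0}(K_j^\iota)^2\mid\xi_0=x]\le\epsilon$. By Markov's inequality, $\PP(\xi_0\in\mathcal X)\ge1-1/\ell_n$.

Call $x$ \emph{sparse} if $\iota=0$ and $\PP(\sum_jW_j=0\mid\xi_0=x)\ge1/4$. At a sparse point, $\E[\Xi_l^\iota\mid\xi_0=x]\ge1/4$. At any other $x\in\mathcal X$,
\begin{equation}\label{Tsmall}
T\le C\ell_n^3\epsilon,\qquad\text{and}\qquad A_1\ge\epsilon^{-1/2}/2\ \text{ if }\iota=1 .
\end{equation}
For $\iota=0$ this is Lemma \ref{weights}(c). For $\iota=1$, Lemma \ref{weights}(b) bounds $A_1$, and Jensen's inequality then gives $\epsilon\ge A_2/(2+A_1)^2\ge T/4$.

Let $a_l=\min(h,1)$ for $l\in S$, and $a_l=1$ otherwise. On $\{W_j>0\}$ we have $0\le1-\cos(\pi d_{jl})\le\pi^2a_l^2/2$. Apply Lemma \ref{weights}(a) to this function, and when $\iota=1$ use also $\E[K_0^1\mid\xi_0=x]\le\epsilon^{1/2}$. Uniformly over nonsparse $x\in\mathcal X$, we get
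\[
\E[\Xi_l^\iota\mid\xi_0=x]\ge\bar g_l(x)-o(a_l^2),\qquad
\bar g_l(x)=\frac{\E[W_1\{1-\cos(\pi d_{1l})\}\mid\xi_0=x]}{\E[W_1\mid\xi_0=x]} .
\]
We always have $\bar g_l(x)\ge ca_l^2$, by restricting the numerator to $a_l/4\le|d_{1l}|\le a_l/2$. If $l\in S$ and $x_l\in[h,1-h]$, then $\bar g_l(x)=bh^2+O(h^4)$.

If $S$ omits some $l\le q$, these bounds give $\beta^\iota\ge c/q$. If $h\ge t\ell_n$, they give $\beta^\iota\ge ct^2\ell_n^2$. Either bound implies \eqref{reg}.

In the remaining case $S\supset\{1,\dots,q\}$ and $h=te^{-\chi}<t\ell_n$. The interior $[h,1-h]^S$ has probability $1-o(1)$, and the conditional law of the weights is the same at all its points. If these points are sparse, then $\beta^\iota\ge1/4-o(1)$. Otherwise $\beta^\iota\ge\{1-o(1)\}bh^2$, and \eqref{Tsmall} holds in the interior. There, since $H_p\le\log2$ and $2h<1$,
\begin{equation}\label{interior}
\begin{aligned}
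A_p/A_1^p&=\{N(he^{H_p})^{|S|}\}^{1-p}\ge e^{q(p-1)(\chi-H_p)},\\
A_1&=N(he^{H_\infty})^{|S|}\le e^{q(H_\infty-\chi)} .
\end{aligned}
\end{equation}
Write $C\ell_n^3\epsilon=e^{-4qs'}$, so that $s'>0$ and $s'\to s$. By \eqref{Tsmall} and \eqref{interior}, some $p\in(1,2]$ satisfies $\chi\le H_p-4s'/(p-1)$. As a function of $s$, $\chi_0$ is finite, convex and nonincreasing on $[0,\infty)$, hence upper semicontinuous. Thus $\chi\le\chi_0+o(1)$. For $\iota=1$, the two bounds on $A_1$ also give $\chi\le H_\infty-2s+o(1)$. This proves \eqref{reg}.

Now take any sequence of weights with $R^\iota(\omega)=O(t^4)$. By \eqref{low} and the Cauchy--Schwarz inequality, the irregular candidates have total weight $O(\ell_n^{-1/2})$. Since every $\beta_m^\iota$ is nonnegative,
\begin{equation}\label{key}
R^\iota(\omega)=O(t^4)\quad\Longrightarrow\quad\Big(\sum_m\omega_m\beta_m^\iota\Big)^2\ge\{1-o(1)\}r_\iota .
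\end{equation}
Together with \eqref{low}, this proves the lower bound.

\emph{Upper bound.} Fix $\chi<\chi_\iota$, and choose $p\in(1,2]$ with $\chi<H_p-4s/(p-1)$. Since $\chi<1$, (A5) provides a candidate with $S=\{1,\dots,q\}$ and $h=te^{-\chi+O(1/q)}$. Put
\[
\bar\phi(x)=\frac{\int_0^1\kappa\{(u-x)/h\}\phi(u)\,du}{\int_0^1\kappa\{(u-x)/h\}\,du},\qquad
\bar f(x)=q^{-1/2}\sum_{l\le q}\bar\phi(x_l).
\]
On $[h,1-h]$, $\bar\phi=\{1-bh^2+O(h^4)\}\phi$. Elsewhere $\bar\phi-\phi=O(h^2)$, because $\phi'(0)=\phi'(1)=0$. The function $\bar\phi-\phi$ is odd about $1/2$, so
\[
\E\{\bar f(\xi_0)-f(\xi_0)\}^2=\int_0^1(\bar\phi-\phi)^2=\{1+o(1)\}b^2h^4 .
\]

Each coordinate of $x$ outside $[h,1-h]$ multiplies the interior values of $A_p/A_1^p$ and $A_1^{-2}$ by at most $4$. Averaging over $x$ therefore costs a factor at most $(1+6h)^q\to1$. Since $f^2\le2q$, Lemma \ref{weights}(a) and the equalities in \eqref{interior} give
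\[
\E\{e^0-\bar f(\xi_0)+f(\xi_0)\}^2\le Cq\,e^{q(p-1)(\chi-H_p)}=o(t^4).
\]
So this candidate has $R^0=\{1+o(1)\}b^2e^{-4\chi}t^4$. When $\iota=1$, Lemma \ref{weights}(b) gives $\rho^2\le Ce^{2q(\chi-H_\infty)}=o(t^4)$, and by \eqref{diff} the same expansion holds for $R^1$. Letting $\chi\uparrow\chi_\iota$ completes the proof. \qed

\subsection{Proof of Theorem 2}

By Lemma \ref{transfer},
\[
R^1(\tilde\omega)=\inf_\omega R^1(\omega)+O_p(n^{-c}),\qquad R^0(\omega^-)=\inf_\omega R^0(\omega)+O_p(n^{-c}).
\]
We have shown that $\inf R^\iota\sim r_\iota=n^{-o(1)}$, and $r_1/r_0=\Gamma(s)$. Another application of Lemma \ref{transfer} gives (i) and (iii).

Since that lemma is uniform in $\omega$, it suffices to prove (ii) for the risks $R^\iota$ along arbitrary deterministic sequences of weights. If $R^1(\omega)=O(r_1)$, then \eqref{low}, \eqref{key} and $\beta_m^0\ge\beta_m^1$ give $R^0(\omega)\ge\{1-o(1)\}r_1$. If $R^1(\omega)\sim r_1$, then \eqref{low} and \eqref{key} force $\rho(\omega)^2=o(r_1)$, and \eqref{diff} gives $R^0(\omega)\sim r_1$. This proves (ii).

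For (iv), $\chi_0>H_\infty-2s$ holds if and only if some $p\in(1,2]$ satisfies
\[
2s<\frac{(p-1)(H_p-H_\infty)}{3-p}=\frac{-\log\int k\kappa^{p-1}}{3-p}.
\]
The right side increases with $p$ and equals $H_2-H_\infty$ at $p=2$. At $s=0$ we have $\chi_0=H_1$ and $\chi_1=H_\infty$. For the Epanechnikov kernel, $k(0)=3/4$, $\int k^2=3/5$ and
\[
H_1-H_\infty=-\frac34\int_{-1}^1(1-u^2)\log(1-u^2)\,du=\frac53-\log4 .
\]
These values give the stated constants. \qed

\subsection{Proof of Theorem 3}

Inner products below are over the first $q$ coordinates. Call an observation \emph{typical} if $\langle U,c_G-c_g\rangle\ge\gamma q/2$ for all $g\ne G$. A typical observation has $\wh G=G$. Given $G$, each of these inner products has mean $\gamma D$. By Hoeffding's inequality, an observation is atypical with probability at most $De^{-c\gamma^2q}\le n^{-3}$.

Fix a candidate and condition on the query's sign vector $U_0=x$. Put
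\[
\tau=\kappa\Big(\frac{2\Phi(1)-1}{h}\Big),\qquad \nu=\frac{1-\tau}{1+\tau},\qquad a=(1+\nu)^{-|S|} .
\]
The weight of another observation is
\[
W=\tau^{\#\{l\in S:\,U_l\ne x_l\}}=a\prod_{l\in S}(1+\nu x_lU_l),
\]
and therefore
\begin{equation}\label{ag}
a_g:=\E[W\mid G=g]=a\prod_{l\in S,\ l\le q}(1+\gamma\nu x_lc_{gl}).
\end{equation}

\emph{Lower bound.} We have $\log(1/a)\ge|S|\nu\log2$ and $|\log(1\pm\gamma\nu)|\le2\gamma\nu$. Hence $a^{1+3\gamma}\le a_g\le a^{1-3\gamma}$. Treating $a\ge n^{-2}$ and $a<n^{-2}$ separately, we get
\begin{equation}\label{flat}
|a_g-a|\le C(a+n^{-1})/\ell_n\qquad\text{for all }g\text{ and }x .
\end{equation}
In particular $1+A_1\asymp1+na$, uniformly in $x$.

For an integer $p\ge1$, the weight $W^p$ has the same form with $\tau^p$ in place of $\tau$, and its value of $a$ is no larger. Since $\sum_gc_{g1}=0$ and $\PP(\wh G\ne G)\le n^{-3}$, \eqref{flat} yields
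\[
|\E[W^pf]|\le C(a+n^{-1})/\ell_n\qquad\text{uniformly in }p .
\]
For $z\ge1$, expand
\[
\frac{W}{z+W}=\frac{1}{z+1}\sum_{i\ge0}\frac{W(1-W)^i}{(z+1)^i}.
\]
After multiplication by $f$, the $i$th summand has expectation at most $C(a+n^{-1})\min(\ell_n^{-1},2^{-i})$ in absolute value. The first bound uses the binomial expansion of $(1-W)^i$, and the second uses $0\le1-W\le1$.

Take $z=z_j=1+\sum_{j'\ne j}W_{j'}$. Given $x$, this is independent of observation $j$, and Lemma \ref{weights}(b) gives $\E z_j^{-2}\le C(1+na)^{-2}$. Summing over $i$ and $j$,
\[
\Big|\E\Big[\sum_{j\ge1}K_j^1f(\xi_j)\,\Big|\,U_0=x\Big]\Big|\le\frac{C\log\ell_n}{\ell_n}.
\]
As $f^2=1$, it follows that $-\E[f(\xi_0)e^1]=1-\E K_0^1+o(1)$, uniformly over candidates. Put $u=\sum_m\omega_m\E K_{m,0}^1$. Apply the Cauchy--Schwarz inequality to the noiseless part of the error, and Jensen's inequality to the coefficient of $\varepsilon_0$. This gives
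\[
R^1(\omega)\ge(1-u)^2+\sigma^2u^2-o(1)\ge\frac{\sigma^2}{1+\sigma^2}-o(1).
\]

To pass to the losses we follow the proof of Lemma \ref{transfer} with $\iota=1$. Step 2 is not needed. Steps 1 and 3 used the design only to bound \eqref{sandwich} and to prove \eqref{collision}, so we check these two points.

Given $x$ and $G_j$, the factors of $W_j^+$ are independent. Each has mean at least $1/4$ and exceeds the corresponding factor of $W_j^-$ by at most $C\delta/h$. So $\E(W_j^+-W_j^-)\le C|S|(\delta/h)\E W_j^+$. Drop $W_j^+$ from the denominator of the $j$th term in \eqref{sandwich} and apply Lemma \ref{weights}(b). The right side of \eqref{sandwich} then has mean at most $C|S|\delta/h\le n^{-c}$.

For \eqref{collision}, take two independent random queries $x,x'$. Use $K_j^1\le W_j/z_j$ and the bound on $\E z_j^{-2}$, and then \eqref{flat} with the roles of query and observation exchanged:
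\[
\sum_j\E\bar K_j^2=\sum_j\E[K_j^1(x)K_j^1(x')]
\le\frac{Cn\,\E[W_j(x)W_j(x')]}{(1+na)^2}
\le\frac{Cn(a+n^{-1})^2}{(1+na)^2}=\frac Cn .
\]
Thus $L_n/n$ and $\wh L_n/n$ equal $R^1+o_p(1)$ uniformly in $\omega$. This proves the lower bound.

\emph{Upper bound.} For $S=\{1,\dots,q\}$ and $h=q^{1/4}$ we have $\nu\asymp q^{-1/2}$. Given $G=g$, the factors $1+\nu x_lU_l$ are independent, with means at least $1/2$ and variances at most $\nu^2$. So
\[
\E[W^2\mid G=g]\le(1+4\nu^2)^qa_g^2\le Ca_g^2 .
\]
It follows that $\E W^2\le CD(\E W)^2$ and $T\le CD/n$ at every $x$.

Suppose the query is typical, with label $g_0$. By \eqref{ag}, $\log(a_g/a)=\gamma\nu\langle x,c_g\rangle+O(1)$. Hence for $g\ne g_0$,
\[
a_g/a_{g_0}\le Ce^{-\gamma^2\nu q/2}\le C\exp(-c\ell_n^{3/2}).
\]
Using the Cauchy--Schwarz inequality on the event $\{\wh G\ne G\}$, we obtain
\[
\Big|\frac{\E Wf}{\E W}-c_{g_0,1}\Big|\le2\sum_{g\ne g_0}\frac{a_g}{a_{g_0}}+CD^{1/2}n^{-3/2}=O(1/n).
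\]
Lemma \ref{weights}(a) now gives $\E(e^0)^2\le CD/n$ for both $N=n-1$ and $N=n$, since atypical queries contribute $O(n^{-3})$. So the true-score versions of $L_n^-$ and $Q_n$ are $O_p(D)$.

Finally, $h\ge2$, so $\log\kappa(\cdot/h)$ is Lipschitz on $[-1,1]$ with a bounded constant. Apply Lemma \ref{scores} with $C_0=12$. Estimating the scores multiplies all kernel weights by $1+O_p(\ell_n^Cn^{-1/2})$, uniformly over the sample and the new curve. Since $\max_j|Y_j|=O_p(\ell_n)$, all fitted and predicted values move by $O_p(\ell_n^Cn^{-1/2})$. Hence $L_n^-$ and $Q_n$ are $O_p(\ell_n^C)$. \qed

\end{document}
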